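# A short proof of the iteration bound for a full-Newton step algorithm for monotone horizontal linear complementarity problems

Claude

*Autonomous unpublished manuscript*

**Abstract** Achache and Tabchouche showed that a full-Newton step algorithm solves a monotone horizontal linear complementarity problem to accuracy $\epsilon$ in $\mathcal O(\sqrt n\log\frac n\epsilon)$ iterations. The algorithm uses the update parameter $\theta=(\frac{6}{23n})^{1/2}$ and starts, at $\mu_0=\frac12$, from a strictly feasible point of proximity at most $\tau=\frac{2}{\sqrt{10}}$. We give a short, self-contained proof of this theorem with the same hypotheses and parameters. The proof bounds two sums: that of the new complementarity products and that of their reciprocals. One error term enters these sums with opposite signs and can be eliminated. No norm estimate of the second-order term and no quadratic convergence lemma is needed.

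**Keywords** Horizontal linear complementarity problems · Interior-point methods · Full-Newton step · Iteration bound

## 1 Introduction

Let $M,N\in\mathbb R^{n\times n}$ and $q\in\mathbb R^n$. The horizontal linear complementarity problem (HLCP) asks for vectors $x,y\in\mathbb R^n$ with

$$Ny-Mx=q,\qquad x\ge0,\quad y\ge 0,\qquad x^Ty=0. \tag{1}$$

Its monotone case covers linear optimization (LO), convex quadratic optimization and the monotone linear complementarity problem (LCP).

Kojima et al. [4] introduced polynomial path-following methods for monotone LCP. Roos et al. [8] analyzed full-Newton steps for LO with the proximity measure $\delta$ used below, and Achache [1] studied a short-step method for monotone LCP. Achache and Tabchouche [2] obtained the bound $\mathcal O(\sqrt n\log\frac n\epsilon)$ for monotone HLCP with $\tau=\frac2{\sqrt{10}}$ and $\theta=(\frac6{23n})^{1/2}$. Their proof has seven lemmas. It estimates the second-order term in two norms, proves positivity by continuity, establishes quadratic convergence, and then accounts for the barrier update.

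Short analyses are known for more conservative methods, which maintain $\|xy/\mu-e\|\le r$. For LO, Mehlhorn and Saxena [7] take $r=\frac12$ and $\theta=\frac1{8\sqrt n}$, and they include a compact variant due to Karrenbauer with $r\le\frac16$. Lee and Vempala [5] take $r=\frac14$ and $\theta$ about $\frac1{16\sqrt n}$. Recently, Ma et al. [6, Theorem 4.2] gave a simple analysis of a modified Newton step for $P_*(\kappa)$-LCP, with $r\le\frac14$ and $\theta\le\frac1{16\sqrt n}$. These results do not contain the theorem of [2], which has a larger $\theta$ and admits starting points outside these neighborhoods. For example, $xy/\mu=(3,1,\dots,1)^T$ has $\delta^2=\frac13<\tau^2$, whereas $\|xy/\mu-e\|=2$.

Our aim is a simpler proof of [2, Theorem 1], with the algorithm and its parameters unchanged. It rests on one inequality. If $\delta^2\le\rho$ and $0\le\theta\le\rho$ for some $\rho<1$, then a Newton step followed by a barrier update gives

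$$\delta_{\rm new}^2\le\frac{n\theta^2+\delta^2}{4(1-\rho)} .$$

The argument works for every $n\ge1$, whereas the invariance lemma in [2] assumes $n\ge2$.

Several ingredients are borrowed. Writing the second-order term as a difference of two squares is standard; see [8], Darvay [3] and the proof of [2, Lemma 1]. The sign argument for positivity appears in [7, Claim 5]. The closest precedent for estimating a sum of reciprocals is the sharpened quadratic convergence result for LO in [8], which builds on work of Ling. Our contribution is Lemma 2, which reaches the updated proximity directly from the two sums. We have not found this argument in the literature. No cited result is used in the proofs.

Section 2 recalls the algorithm and Sect. 3 proves the theorem. Section 4 contains comments that the proof does not need, and Sect. 5 concludes.

Products, quotients, powers and inequalities of vectors are componentwise. We write $e$ for the all-ones vector and $\|\cdot\|$ for the Euclidean norm. Sums run over $i=1,\dots,n$.

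## 2 The full-Newton step algorithm for HLCP

This section fixes the assumptions, the Newton system and the algorithm of [2].

### 2.1 Central path and proximity

A pair $(x,y)$ is *strictly feasible* if $Ny-Mx=q$, $x>0$ and $y>0$. Such a pair is an *$\epsilon$-approximate solution* if $x^Ty\le\epsilon$. We assume throughout that (1) has a strictly feasible pair and is *monotone*:

$$N\eta-M\xi=0\ \Longrightarrow\ \xi^T\eta\ge0\qquad(\xi,\eta\in\mathbb R^n). \tag{2}$$

The central path consists of the strictly feasible pairs with $xy=\mu e$ for some $\mu>0$. Proximity to it is measured by $\delta(xy;\mu)=\frac12\|v^{-1}-v\|$, where $v=\sqrt{xy/\mu}$. We only use this definition in the expanded form

$$4\delta^2(xy;\mu)=\sum_i\frac{(\mu-x_iy_i)^2}{\mu x_iy_i}=\sum_i\frac{x_iy_i}{\mu}+\sum_i\frac{\mu}{x_iy_i}-2n. \tag{3}$$

### 2.2 Search directions

At a strictly feasible pair $(x,y)$, the Newton direction for the target $\mu>0$ is defined by

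$$N\Delta y-M\Delta x=0,\qquad y\Delta x+x\Delta y=\mu e-xy. \tag{4}$$

This square system is nonsingular. Indeed, a solution of the homogeneous system has $\Delta y=-y\Delta x/x$. Then (2) gives $0\le\Delta x^T\Delta y=-\sum_i (y_i/x_i)(\Delta x_i)^2$, so $\Delta x=\Delta y=0$.

The full-Newton step is $x_+=x+\Delta x$, $y_+=y+\Delta y$. It satisfies $Ny_+-Mx_+=q$.

### 2.3 The algorithm

> **Algorithm 1**
>
> **Parameters:** $\tau=\frac2{\sqrt{10}}$ and $\theta=(\frac6{23n})^{1/2}$.
>
> **Input:** $\epsilon>0$, $\mu_0>0$ (default $\frac12$), and a strictly feasible $(x^0,y^0)$ with $\delta(x^0y^0;\mu_0)\le\tau$.
>
> Set $(x,y,\mu):=(x^0,y^0,\mu_0)$.
>
> **While** $n\mu\ge\epsilon$: solve (4) and set $(x,y,\mu):=(x+\Delta x,\ y+\Delta y,\ (1-\theta)\mu)$.

We write $(x^k,y^k,\mu_k)$ for the triple obtained after $k$ iterations, so $\mu_k=(1-\theta)^k\mu_0$. This sequence does not depend on $\epsilon$, and we study it for all $k$.

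## 3 Complexity analysis

In the next two lemmas, $(x,y)$ is strictly feasible, $\mu>0$, $\delta=\delta(xy;\mu)$, and $(\Delta x,\Delta y)$ solves (4). Put

$$u=\frac{x_+y_+}{\mu},\qquad a=\frac{(y\Delta x+x\Delta y)^2}{4\mu xy},\qquad b=\frac{(y\Delta x-x\Delta y)^2}{4\mu xy},\qquad \beta=\sum_i b_i .$$

The vectors $a$ and $b$ are nonnegative.

### 3.1 Feasibility of the full-Newton step

**Lemma 1** *We have*

$$u\ge e-b,\qquad \sum_i u_i=n+\delta^2-\beta,\qquad 0\le\beta\le\delta^2. \tag{5}$$

*If $\delta<1$, then $(x_+,y_+)$ is strictly feasible.*

*Proof* Expanding the squares gives $a-b=\Delta x\Delta y/\mu$. By (4), $x_+y_+=\mu e+\Delta x\Delta y$, so $u=e+a-b$. By (3) and (4), $\sum_i a_i=\delta^2$. By (2), $\delta^2-\beta=\Delta x^T\Delta y/\mu\ge0$. This proves (5).

If $\delta<1$, then $u_i\ge1-\beta>0$, so $(x_+)_i$ and $(y_+)_i$ are nonzero and have the same sign. That sign is positive, because (4) gives $yx_++xy_+=\mu e+xy>0$. □

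### 3.2 Proximity after the barrier update

**Lemma 2** *Let $\delta^2\le\rho$ and $0\le\theta\le\rho$, where $\rho<1$. Then*

$$\delta^2\big(x_+y_+;(1-\theta)\mu\big)\le\frac{n\theta^2+\delta^2}{4(1-\rho)} .$$

*Proof* By (5), $0\le b_i\le\rho$ and

$$\frac1{u_i}\le\frac1{1-b_i}=1+\frac{b_i}{1-b_i}\le1+\frac{b_i}{1-\rho}.$$

Hence (3) and (5) give

$$\begin{aligned}
4\delta^2\big(x_+y_+;(1-\theta)\mu\big)
&=\frac1{1-\theta}\sum_i u_i+(1-\theta)\sum_i\frac1{u_i}-2n\\
&\le\frac{n+\delta^2-\beta}{1-\theta}+(1-\theta)n+\frac{\beta}{1-\rho}-2n\\
&=\frac{n\theta^2+\delta^2-\beta}{1-\theta}+\frac\beta{1-\rho}
\ \le\ \frac{n\theta^2+\delta^2}{1-\rho}.
\end{aligned}$$

The last step uses $\beta\le\delta^2$ and $\theta\le\rho$. □

### 3.3 Iteration bound

The following statement contains Theorem 1 of [2].

**Theorem 1** *Let (1) be monotone, $n\ge1$, $\theta=(\frac6{23n})^{1/2}$ and $\mu_0,\epsilon>0$. Let $(x^0,y^0)$ be strictly feasible with $\delta(x^0y^0;\mu_0)\le\frac2{\sqrt{10}}$. Then all iterates are well defined and strictly feasible, and $\delta(x^ky^k;\mu_k)\le\frac2{\sqrt{10}}$. Both $(x^k)^Ty^k\le\epsilon$ and $n\mu_k<\epsilon$ hold for every positive integer*

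$$k\ge1+\frac1\theta\log\frac{2n\mu_0}{\epsilon}, \tag{6}$$

*and for $n\ge2$ the summand $1$ can be omitted.*

*In particular, let $\mu_0=\frac12$ and $\epsilon\le\frac n2$ (for larger $\epsilon$ the loop is not entered). Then $\mathcal O(\sqrt n\log\frac n\epsilon)$ iterations suffice both to meet the stopping test and to reach an $\epsilon$-approximate solution of (1).*

*Proof* Take $\rho=\frac7{12}$. Then $\tau^2=\frac25<\rho$ and $\theta^2\le n\theta^2=\frac6{23}<\frac4{15}<\rho^2$. Suppose that $(x^k,y^k)$ is strictly feasible with $\delta^2(x^ky^k;\mu_k)\le\frac25$. The next iterate exists by Sect. 2.2 and is strictly feasible by Lemma 1. By Lemma 2,

$$\delta^2(x^{k+1}y^{k+1};\mu_{k+1})\le\frac35\Big(\frac4{15}+\frac25\Big)=\frac25 .$$

The first assertion follows by induction.

For $k\ge1$, (5) gives

$$(x^k)^Ty^k\le\big(n+\tfrac25\big)\mu_{k-1}\le2n\mu_0\exp\big(-(k-1)\theta\big).$$

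The middle expression also exceeds $n\mu_k$, and the last one is at most $\epsilon$ under (6). If $n\ge2$, then $\theta<\frac25$ and so $n+\frac25\le\frac65n\le2n(1-\theta)$. In that case $k-1$ can be replaced by $k$ in the exponent. Finally, $1/\theta<2\sqrt n$, and $2n\mu_0=n$ when $\mu_0=\frac12$. □

## 4 Comments

**What has been removed.** The proof in [2] bounds the scaled second-order term in the maximum and Euclidean norms. It then estimates the intermediate proximity $\delta(x_+y_+;\mu)$, expands the proximity again for the new parameter, and evaluates an auxiliary function of $\theta$ numerically. The short LO proofs in [5, 7] also bound a norm of the second-order term, and they handle the change of $\mu$ by the triangle or Cauchy–Schwarz inequality. None of these steps occurs in Sect. 3. Changing $\mu$ only rescales the two sums in (3), and the single scalar estimate for $1/u_i$ does the rest.

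**Quadratic convergence.** This property is not needed for Theorem 1, but it follows from the same notation. For $\delta<1$, we have $u_i\ge1-\delta^2$, and $a,b$ are nonnegative with sums at most $\delta^2$. Therefore

$$4\delta^2(x_+y_+;\mu)=\sum_i\frac{(a_i-b_i)^2}{u_i}\le\frac{\sum_i a_i^2+\sum_i b_i^2}{1-\delta^2}\le\frac{2\delta^4}{1-\delta^2}.$$

This is [2, Lemma 4]. It gives $\delta(x_+y_+;\mu)\le\delta^2$ whenever $\delta^2\le\frac12$.

**The stopping test.** The loop, taken from [2], tests $n\mu$ rather than $x^Ty$. This is why Theorem 1 treats both quantities. If the loop ends after $K\ge1$ iterations, then $n\mu_K<\epsilon\le n\mu_{K-1}$. Together with (5) and $\theta<\frac8{15}$, this gives

$$\epsilon\le(x^K)^Ty^K<\frac{7\epsilon}{5(1-\theta)}<3\epsilon .$$

To return a pair with gap at most $\epsilon$, one can test the gap itself, with the iteration bound (6). Alternatively, one can call Algorithm 1 with $\epsilon/3$, which leaves the order of the bound unchanged.

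## 5 Conclusion and future work

We have reproved the $\mathcal O(\sqrt n\log\frac n\epsilon)$ bound of Achache and Tabchouche for monotone HLCP, with their starting condition and their values of $\tau$ and $\theta$. The analysis reduces to the identity $u=e+a-b$, a sign argument and one chain of inequalities.

Monotonicity enters only through the nonsingularity of (4) and the bound $\beta\le\delta^2$. It would be natural to try the same argument for $P_*(\kappa)$ problems, where a weaker bound on $\beta$ is available, and for infeasible full-Newton step methods.

## References

1. Achache, M.: Complexity analysis and numerical implementation of a short-step primal-dual algorithm for linear complementarity problems. Appl. Math. Comput. **216**(7), 1889–1895 (2010)
2. Achache, M., Tabchouche, N.: A full-Newton step feasible interior-point algorithm for monotone horizontal linear complementarity problems. Optim. Lett. **13**, 1039–1057 (2019)
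3. Darvay, Zs.: New interior point algorithms in linear programming. Adv. Model. Optim. **5**(1), 51–92 (2003)
4. Kojima, M., Mizuno, S., Yoshise, A.: A polynomial-time algorithm for a class of linear complementarity problems. Math. Program. **44**, 1–26 (1989)
5. Lee, Y.T., Vempala, S.S.: Tutorial on the robust interior point method. arXiv:2108.04734 (2021)
6. Ma, H., Végh, L.A., Vladu, A.: Newton steps are faster for linear complementarity problems. arXiv:2611.07815 (2026)
7. Mehlhorn, K., Saxena, S.: A still simpler way of introducing the interior-point method for linear programming. arXiv:1510.03339 (2015)
8. Roos, C., Terlaky, T., Vial, J.-Ph.: Interior Point Methods for Linear Optimization, revised edn. Springer, New York (2005)
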